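# The efficiency lost by using fewer pairs in paired comparison designs for third-order interactions with many levels

Claude

*Autonomous unpublished manuscript*

## Abstract

The paired comparison model with up to third-order interactions is considered for a fixed number $K\ge5$ of attributes, profile strength $S\ge4$ and a large common number $v$ of levels. It is shown that the best design on $N$ distinct pairs loses $D$-efficiency of exact order $p/N$, where $p$ is the number of parameters. This holds from $N=p$ up to a constant multiple of $v^5$, $v^7$ or $v^8$ for $S=4$, $S=5$ or $S\ge6$, respectively, and at a larger multiple the loss vanishes. For $N=v^{\alpha+o(1)}$ the loss is asymptotically $p/(4N)$ if $S=4$ and $4<\alpha<5$, $3p/(50N)$ if $S=5$ and $6<\alpha<7$, and $2p/(75N)$ if $S=6$ and $7<\alpha<8$. Corresponding results are proved for interactions of any fixed order from the second upwards.

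## 1 Introduction

In a paired comparison experiment a respondent sees two alternatives, each described by the levels of several attributes, and reports which one is preferred (Bradley and Terry, 1952) or by how much (Scheffé, 1952). To keep the task manageable, often only $S$ of the $K$ attributes are shown. Such alternatives are called partial profiles of strength $S$.

For attributes with a common number $v$ of levels, $D$-optimal approximate designs were derived by Graßhoff et al. (2003) for first-order interactions and by Nyarko (2019a, b) for second- and third-order interactions. These designs are supported on very many pairs. Nyarko (2019b) offers them as a benchmark and as a basis for constructing optimal designs of reasonable size. This raises the question of how close to the benchmark a design on $N$ pairs can come.

Smaller designs have been constructed by Street and Burgess (2004), Dey et al. (2017) and Nyarko and Doku-Amponsah (2022), among others. General theory gives two guarantees for a model with $p$ parameters. Carathéodory's theorem yields an optimal design on at most $p(p+1)/2+1$ pairs (see Pukelsheim, 1993). Random sampling from an optimal design yields $N$ pairs with efficiency at least $1-p/N$ (Nikolov, 2015; Singh and Xie, 2018).

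The limitations known to us concern the one-way layout, where a design is a graph. McKay (1983) bounded the number of spanning trees of a regular graph, which is the $D$-criterion of the corresponding design. Nikolov et al. (2018) used the same layout for a lower bound under the $E$-criterion. We are not aware of such bounds for the present model, in which overlapping interactions are estimated together and their errors can partly cancel.

The aim of this paper is to give lower bounds on the loss, together with matching constructions, for fixed $K\geq5$ and large $v$. The loss is of order $p/N$ until $N$ reaches, up to a constant, either the Carathéodory bound or the size of Nyarko's design, whichever is smaller. The constant given by random sampling, however, can be improved. We construct designs whose constant falls each time $N$ passes a power of $v$, and we prove that the constant on the last of these steps is best possible for $S=4,5,6$. The use of nonnegative traces in that proof goes back to the closed-walk expansion used by McKay (1983).

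Section 2 describes the general setting, Section 3 the interactions model and Section 4 the results. The proofs are given in the Appendix.

## 2 General setting

The comparison of alternatives $\mathbf i$ and $\mathbf j$ yields the response
$$Y(\mathbf i,\mathbf j)=(\mathbf f(\mathbf i)-\mathbf f(\mathbf j))^\top\boldsymbol\beta+\varepsilon ,$$
where $\boldsymbol\beta\in\mathbb R^p$ and the errors are uncorrelated with mean zero and equal variance. An approximate design $\xi$ is a probability measure on the admissible pairs. Its information matrix is
$$\mathbf M(\xi)=E_\xi\big[(\mathbf f(\mathbf i)-\mathbf f(\mathbf j))(\mathbf f(\mathbf i)-\mathbf f(\mathbf j))^\top\big].$$
An exact design of size $N$ gives weight $1/N$ to each of $N$ pairs, with repetitions allowed.

If $\xi^*$ maximizes $\det\mathbf M(\xi)$, the $D$-efficiency of $\xi$ is
$$\operatorname{eff}(\xi)=\big(\det\mathbf M(\xi)/\det\mathbf M(\xi^*)\big)^{1/p}.$$
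Let $\operatorname{eff}_N$ be the largest efficiency of a design on at most $N$ distinct pairs, where $(\mathbf i,\mathbf j)$ and $(\mathbf j,\mathbf i)$ count as one pair. The weights are arbitrary. A lower bound on the loss $1-\operatorname{eff}_N$ therefore holds for exact designs as well, however often their pairs are replicated.

## 3 Third-order interactions model

An alternative is a vector $\mathbf i\in\{0,1,\dots,v\}^K$, where $i_k=0$ means that attribute $k$ is not shown. Both alternatives of an admissible pair show the same set of at most $S$ attributes. Full profiles correspond to $S=K$.

Effects coding is used. Thus $\mathbf f(i)$ is the $i$th unit vector of $\mathbb R^{v-1}$ for $1\le i<v$, while $\mathbf f(v)=-\mathbf 1$ and $\mathbf f(0)=\mathbf 0$. The vector $\mathbf f(\mathbf i)$ consists of the products $\bigotimes_{k\in A}\mathbf f(i_k)$ over all sets $A$ of at least one and at most $t$ attributes. Hence
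$$p=\sum_{q=1}^t p_q,\qquad p_q=\binom Kq(v-1)^q .$$
The third-order interactions model of Nyarko (2019b) is the case $t=4$. Throughout, $t$, $S$ and $K$ are fixed and satisfy
$$3\le t\le S\le K,\qquad K>t. \tag{1}$$

The comparison depth $d$ of a pair is the number of attributes in which its alternatives differ. The shown attributes in which they coincide form the agreement set $U$. The uniform design on the pairs that show $S$ attributes and have depth $d$ is denoted by $\bar\xi_d$. It is supported on $\binom KS\binom Sd v^S(v-1)^d$ ordered pairs.

## 4 Optimal designs

We first identify the benchmark. Put $d^*=S-t+1$ and $\bar\xi=\bar\xi_{d^*}$, and let
$$V(\mathbf i,\mathbf j)=(\mathbf f(\mathbf i)-\mathbf f(\mathbf j))^\top\mathbf M(\bar\xi)^{-1}(\mathbf f(\mathbf i)-\mathbf f(\mathbf j))$$
be its variance function. For $t=4$, Nyarko (2019b) found numerically that depth $S-3$ is best for the third-order terms when $v$ is large.

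**Lemma 1.** *Assume (1). There is $c>0$, depending only on $K$, such that for all sufficiently large $v$:*

- *$V=p$ on the support of $\bar\xi$;*
- *$V\le p-cv^{t-1}$ for every other pair;*
- *$V\le p-cv^t$ for every pair that shows fewer than $S$ attributes or has $|U|\ge t$.*

*In particular, $\bar\xi$ is $D$-optimal.*

The order of the loss is governed by the exponent
$$\gamma=\min(2t,\;2S-t+1).$$
For $t=4$ this is $5$ if $S=4$, $7$ if $S=5$, and $8$ if $S\ge6$.

**Theorem 1.** *Assume (1). There are positive constants $c$, $C$ and $v_0$, depending only on $K$, such that for $v\ge v_0$*
$$c\,\frac pN\le 1-\operatorname{eff}_N\le\frac pN\qquad\text{whenever } p\le N\le cv^\gamma ,$$
*and $\operatorname{eff}_N=1$ whenever $N\ge Cv^\gamma$.*

For third-order interactions, fixed $K$ and large $v$, efficiency $1-\epsilon$ with $0<\epsilon\le1/2$ thus needs a number of pairs of order $\min(p/\epsilon,v^\gamma)$. For $S\le5$ the support of $\bar\xi$ can be reduced by at most a constant factor without losing optimality. For $S\ge6$ every optimal design has at least a constant multiple of $p^2$ pairs.

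We now turn to the constant. Fix a set of $S$ attributes and a subset $U$ of size $t-1$. With $(A,B)$ ranging over the ordered pairs of $t$-subsets of the $S$ attributes, put
$$\kappa(\alpha)=\#\{(A,B):|A\cup B|>\alpha\}+\#\{(A,B):2t-|A\cap B\cap U|>\alpha\}.$$

**Theorem 2.** *Assume (1). Let $\alpha\in(t,\gamma)$ be a fixed non-integer, and let $v\to\infty$ with $N=v^{\alpha+o(1)}$.*

*(a) There are exact designs $\xi$ of size at most $N$ with*
$$1-\operatorname{eff}(\xi)\le\left(\frac{\kappa(\alpha)}{4\binom St^2}+o(1)\right)\frac pN .$$

*(b) If $S=t$ or $\alpha>S+1$, then these designs are asymptotically best among all designs on at most $N$ pairs:*
$$1-\operatorname{eff}_N=\left(\frac{\kappa(\alpha)}{4\binom St^2}+o(1)\right)\frac pN .$$

The constant does not depend on $K$. Its values for third-order interactions are listed in Table 1. For comparison, the guarantee from random sampling corresponds to the constant $1/2$ for every $\alpha$.

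**Table 1.** The constant of Theorem 2 for $t=4$. Boldface entries are proved to be optimal. A dash means that $\operatorname{eff}_N=1$ for large $v$.

| $S$ | $4<\alpha<5$ | $5<\alpha<6$ | $6<\alpha<7$ | $7<\alpha<8$ |
|---|---|---|---|---|
| 4 | **1/4** | – | – | – |
| 5 | 9/20 | 21/100 | **3/50** | – |
| 6 | 29/60 | 17/50 | 3/20 | **2/75** |

For example, let $S=5$ and $6<\alpha<7$. Then $A$ and $B$ must omit two different elements of $U$, so $\kappa=6$ and the constant is $6/100$.

Outside the ranges in Theorem 2(b), and so for all $S\ge7$ when $t=4$, we determine the order of the loss but not the best constant. No claim is made for small $v$ or for $K$ growing with $v$.

## References

Beck, J. and Fiala, T. (1981). "Integer-making" theorems. *Discrete Applied Mathematics*, 3:1–8.

Bradley, R. A. and Terry, M. E. (1952). Rank analysis of incomplete block designs: I. The method of paired comparisons. *Biometrika*, 39:324–345.

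Dey, A., Singh, R. and Das, A. (2017). Efficient paired choice designs with fewer choice pairs. *Metrika*, 80:309–317.

Graßhoff, U., Großmann, H., Holling, H. and Schwabe, R. (2003). Optimal paired comparison designs for first-order interactions. *Statistics*, 37:373–386.

Kiefer, J. and Wolfowitz, J. (1960). The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 12:363–366.

McKay, B. D. (1983). Spanning trees in regular graphs. *European Journal of Combinatorics*, 4:149–160.

Nikolov, A. (2015). Randomized rounding for the largest simplex problem. *Proceedings of the 47th ACM Symposium on Theory of Computing*.

Nikolov, A., Singh, M. and Tantipongpipat, U. (2018). Proportional volume sampling and approximation algorithms for A-optimal design. arXiv:1802.08318.

Nyarko, E. (2019a). Optimal paired comparison experiments for second-order interactions. arXiv:1908.06090.

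Nyarko, E. (2019b). Optimal designs for third-order interactions in paired comparison experiments. arXiv:1912.01578.

Nyarko, E. and Doku-Amponsah, K. (2022). Approximate and exact optimal designs for paired comparison experiments. *Calcutta Statistical Association Bulletin*, 74:42–58.

Pukelsheim, F. (1993). *Optimal Design of Experiments*. Wiley, New York.

Scheffé, H. (1952). An analysis of variance for paired comparisons. *Journal of the American Statistical Association*, 47:381–400.

Singh, M. and Xie, W. (2018). Approximation algorithms for D-optimal design. arXiv:1802.08372.

Street, D. J. and Burgess, L. (2004). Optimal and near-optimal pairs for the estimation of effects in 2-level choice experiments. *Journal of Statistical Planning and Inference*, 118:185–199.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12:389–434.

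## APPENDIX

Throughout, $v$ is large, and $c,C$ are positive constants that depend only on $K$ and may change from line to line. The letters $A,B$ denote sets of at most $t$ attributes, and $a\in\{1,\dots,v\}^A$, $b\in\{1,\dots,v\}^B$ denote level combinations. The statement $\mathbf i_A=a$ includes that $A$ is shown. We write $A-k$ and $A+k$ for removing and adding an attribute.

The operator norm and the Frobenius norm are $\|\cdot\|$ and $\|\cdot\|_F$. A matrix with absolute row sums at most $r_1$ and absolute column sums at most $r_2$ has operator norm at most $\sqrt{r_1r_2}$.

Let $\mathbf e_A(\mathbf i)$ be the unit vector indexed by $\mathbf i_A$ if $A$ is shown, and zero otherwise. Let $J_k$ average over the levels of attribute $k$, and put $P_A=\prod_{k\in A}(I-J_k)$. A linear reparametrization, which leaves efficiencies and $V$ unchanged, replaces $\mathbf f(\mathbf i)$ by $(P_A\mathbf e_A(\mathbf i))_{1\le|A|\le t}$.

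### Proof of Lemma 1

Put $m=v-1$, and let $\mathcal K_q(u,d)$ be the coefficient of $z^q$ in $(1+mz)^u(1-z)^d$. For a shown set $A$,
$$\mathbf e_A(\mathbf i)^\top P_A\mathbf e_A(\mathbf j)=\prod_{k\in A}\big(1\{i_k=j_k\}-1/v\big).$$
A pair with $|U|=u$ and depth $d$ therefore satisfies
$$\sum_{|A|=q}\|P_A(\mathbf e_A(\mathbf i)-\mathbf e_A(\mathbf j))\|^2=2v^{-q}G_q(u,d),\qquad G_q(u,d)=\binom{u+d}{q}m^q-\mathcal K_q(u,d).$$

By invariance under permutations of levels and attributes, the information matrix of $\bar\xi$ is block diagonal with blocks $\mu_{|A|}P_A$ (cf. Nyarko, 2019b, Lemma 1). Taking traces gives $\mu_q=2v^{-q}/\sigma_q$, where
$$\sigma_q=\frac{p_q}{G_q(t-1,d^*)}\longrightarrow\frac{\binom Kq}{\binom Sq-\binom{t-1}q}\qquad(v\to\infty).$$
Hence $V=\sum_q\sigma_qG_q(u,d)$, which equals $p$ at $(u,d)=(t-1,d^*)$. Moreover,
$$V/p\to\Big\{\binom{u+d}t-\binom ut\Big\}\Big/\binom St ,$$
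and this limit is less than $1$ if $u+d<S$ or $u\ge t$.

It remains to consider $u+d=S$ with $u\le t-2$. Then $\mathcal K_q(u,d)=O(m^{t-2})$ for all $q$, so
$$p-V=\sum_q\sigma_q\{\mathcal K_q(u,d)-\mathcal K_q(t-1,d^*)\}=(d^*\sigma_t-\sigma_{t-1})m^{t-1}+O(m^{t-2}).$$
The leading coefficient is bounded away from zero, because (1) gives
$$\lim\frac{\sigma_{t-1}}{d^*\sigma_t}=\frac1{K-t+1}\cdot\frac{\binom S{t-1}}{\binom S{t-1}-1}\le\frac34 .$$
Optimality follows from the equivalence theorem of Kiefer and Wolfowitz (1960). ∎

### Two auxiliary lemmas

The preceding proof shows that $\mu_q$ is of order $v^{-q}$ and that
$$\rho:=2/\mu_t\sim p\Big/\binom St .$$
Let $\mathbf g$ be the vector with blocks $\mu_{|A|}^{-1/2}(\mathbf e_A(\mathbf i)-\mathbf e_A(\mathbf j))$, and let $P=\bigoplus_AP_A$. Put
$$L(\xi)=E_\xi\,\mathbf g\mathbf g^\top,\qquad W(\xi)=PL(\xi)P .$$
Then $W(\bar\xi)=P$ and $\operatorname{tr}W(\xi)=E_\xi V$. With the determinant taken on the range of $P$, define
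$$\Delta=-\log\det W(\xi)=-p\log\operatorname{eff}(\xi).$$

Let $\psi(z)=z-\log(1+z)$. Suppose that $H=PHP$ is symmetric with eigenvalues greater than $-1$. The inequality $\log\det X\le\operatorname{tr}X-p$, applied to $X=W^{1/2}(I+H)W^{1/2}$, gives
$$\Delta\ge E_\xi(p-V)+\operatorname{tr}[H(P-W)]-\operatorname{tr}\psi(H). \tag{2}$$

In all lower bounds we take $\Delta<\infty$. We also take $\xi$ to be symmetric, by splitting the weight of each pair equally between its two orders.

Define $\chi_a(\mathbf i)=\prod_{k\in A}\chi(i_k,a_k)$, where $\chi(i,l)=1\{i=l\}$ for $i\ne0$ and $\chi(0,l)=1/v$. These functions are nonnegative, sum to $1$ over $a$, and have mean $v^{-|A|}$ under $\bar\xi$. Put
$$Q_\xi(a,b)=E_\xi\big[(\chi_a(\mathbf i)-\chi_a(\mathbf j))(\chi_b(\mathbf i)-\chi_b(\mathbf j))\big].$$

Expanding each factor about $1/v$ shows that $\chi_a$ is a constant plus a linear combination of regression functions. Hence there is a matrix $\Theta_A=P\Theta_A$ with
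$$\Theta_A^\top\mathbf g=v^{|A|/2}\big(\chi_a(\mathbf i)-\chi_a(\mathbf j)\big)_a .$$
We have $\Theta_A^\top\Theta_A=v^{|A|}Q_{\bar\xi}$. Since $(\sum_az_a\chi_a)^2\le\sum_az_a^2\chi_a$, it follows that $\|\Theta_A\|\le2$.

Take for $H$ in (2) the symmetric part of $\Theta_AT\Theta_B^\top$, and use $\psi(z)\le z^2$ for $|z|\le1/2$. For every matrix $T$ with $\|T\|\le1/8$ this gives
$$\Delta\ge v^{(|A|+|B|)/2}\sum_{a,b}T_{ab}\{Q_{\bar\xi}(a,b)-Q_\xi(a,b)\}-16\|T\|_F^2 . \tag{3}$$

For $|A|=t$, call $a$ *heavy* if $v^tQ_\xi(a,a)>12$. Call a pair *regular* if it shows $S$ attributes, has $|U|\le t-1$, and neither $\mathbf i_A$ nor $\mathbf j_A$ is heavy for any shown $t$-set $A$.

**Lemma 2.** *The pairs that are not regular have weight at most $C\Delta v^{-t}$. For $|A|\le t$ and every $a$, the regular pairs with $\mathbf i_A=a$ have weight at most $Cv^{-|A|}$.*

*Proof.* By Lemma 1 and (2) with $H=0$, the pairs that show fewer than $S$ attributes or have $|U|\ge t$ have weight at most $C\Delta v^{-t}$.

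Every other pair differs on each shown $t$-set $A$. It therefore contributes its full weight to $Q_\xi(a,a)$ for $a=\mathbf i_A$ and for $a=\mathbf j_A$. Apply (3) with $B=A$ and a diagonal matrix $T$ whose entries are $-1/8$ at heavy $a$ and $0$ elsewhere. As $v^tQ_{\bar\xi}(a,a)\le4$,
$$\Delta\ge\sum_{a\text{ heavy}}\Big(\tfrac18v^tQ_\xi(a,a)-\tfrac34\Big)\ge\tfrac1{16}v^t\sum_{a\text{ heavy}}Q_\xi(a,a).$$
This proves the first claim.

For $|A|=t$ the second claim holds by the definition of heavy. For smaller $A$, sum over the $t$-sets containing $A$ and over the additional levels. ∎

We call $(a,b)$ a *cell*. A *conflict* of the cell is an attribute $k\in A\cap B$ with $a_k\ne b_k$. The *dimension* of the cell is $|A\cup B|$ plus the number of conflicts. For a pair that shows $A\cup B$, the cell $(\mathbf i_A,\mathbf j_B)$ has dimension $|A|+|B|-|A\cap B\cap U|$.

**Lemma 3.** *Let $\lambda\ge1$. Apart from an exceptional set of weight at most $C/\lambda$, every regular pair $(\mathbf i,\mathbf j)$ has the following property. If $A,B$ are shown $t$-sets and the cell $(\mathbf i_A,\mathbf j_B)$ has dimension $s$ and at least one conflict, then*
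$$\xi\{(\mathbf i',\mathbf j'):\mathbf i'_A=\mathbf i_A,\ \mathbf j'_B=\mathbf j_B\}\le(4\lambda)^{2t}\max(v^{-s},\Delta v^{-2t}).$$

*Proof.* For sets $A,B$ of size at most $t$, possibly empty, put
$$F_{A,B}(a,b)=E_\xi[\chi_a(\mathbf i)\chi_b(\mathbf j)].$$
These numbers sum to $1$. Each is at least the weight of the pairs with $\mathbf i_A=a$ and $\mathbf j_B=b$. For a given pair, $F_{A,B}$ without arguments denotes the value at $(\mathbf i_A,\mathbf j_B)$.

We claim that, for fixed $A,B,k$, each of the following statements fails on regular pairs showing $A\cup B$ of total weight at most $C/\lambda$.

(i) If $k\in A\cap B$ and $i_k\ne j_k$, then $F_{A,B}\le\max\big(4v^{-2}F_{A-k,B-k},\ \lambda\Delta v^{-|A|-|B|}\big)$.

(ii) If $k\in A\setminus B$ and $|B|<t$, then $F_{A,B}\le\lambda vF_{A,B+k}$. The same holds with the roles of $A$ and $B$ exchanged.

(iii) If $A\cup B\subseteq U$, then $F_{A,B}\le\lambda v^{-|A\cup B|}$.

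The pairs violating (ii) have weight at most $\sum_{a,b,b_k}F_{A,B}(a,b)/(\lambda v)=1/\lambda$.

In (iii) we have $|A\cup B|\le t-1$. By Lemma 2, each cell carries weight at most $Cv^{-|A\cup B|}$ of the pairs in question. The integral of $F_{A,B}$ over these pairs is therefore at most $Cv^{-|A\cup B|}$, and Markov's inequality applies.

For (i), write $F=F_{A,B}$, and let $w(a,b)\le F(a,b)$ be the weight of the violating regular pairs with $\mathbf i_A=a$ and $\mathbf j_B=b$. On cells with $a_k\ne b_k$, let a bar denote the average over the $v(v-1)$ choices of distinct levels $(a_k,b_k)$. Put $\bar w=0$ on the other cells.

By Lemma 2, both $w$ and $\bar w$ have row sums at most $Cv^{-|A|}$ and column sums at most $Cv^{-|B|}$. Thus
$$T=\epsilon v^{(|A|+|B|)/2}(w-\bar w)$$
is admissible in (3) for a sufficiently small constant $\epsilon\le1/32$. Also, $\|w-\bar w\|_F\le\|w\|_F$.

By the symmetry of $\xi$,
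$$Q_\xi(a,b)=2E_\xi[\chi_a(\mathbf i)\chi_b(\mathbf i)]-2F(a,b).$$
For $a_k\ne b_k$ the first term does not depend on $(a_k,b_k)$, because $\chi(i,a_k)\chi(i,b_k)=v^{-2}1\{i=0\}$. By invariance, neither does $Q_{\bar\xi}(a,b)$. On the support of $w$ we have $\bar F\le2v^{-2}F_{A-k,B-k}\le F/2$. Therefore (3) gives
$$\Delta\ge v^{|A|+|B|}\Big(2\epsilon\sum w(F-\bar F)-16\epsilon^2\sum w^2\Big)\ge\frac\epsilon2\,v^{|A|+|B|}\sum wF .$$
Since $F>\lambda\Delta v^{-|A|-|B|}$ on the support of $w$, it follows that $\sum w\le2/(\epsilon\lambda)$. This proves the claim.

Now take a regular pair that satisfies (i)–(iii) for all $A,B,k$. We show that
$$F_{A,B}\le(4\lambda)^{|A\cup B|+1}\max(v^{-s},\Delta v^{-|A|-|B|})$$
whenever the cell has a conflict or $|A|,|B|<t$. Here $s$ is the dimension of the cell. The proof is by induction on $|A\cup B|$, with three cases.

- If there is a conflict $k$, apply (i). Passing to $(A-k,B-k)$ lowers both $s$ and $|A|+|B|$ by $2$.
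- If there is no conflict but $i_k\ne j_k$ for some $k\in A\cup B$, say $k\in A\setminus B$, apply (ii) and then (i). This gives $F_{A,B}\le\max(4\lambda v^{-1}F_{A-k,B},\ \lambda^2\Delta v^{-|A|-|B|})$. Passing to $(A-k,B)$ lowers both $s$ and $|A|+|B|$ by $1$.
- Otherwise (iii) applies.

In the first two cases both new sets have fewer than $t$ elements, so the induction hypothesis applies. Finally, $|A\cup B|\le2t-1$ for a cell with a conflict. ∎

### Proof of Theorem 1

The upper bound is the known sampling argument. By the Cauchy–Binet formula, $N$ independent draws from $\bar\xi$ give a design $\xi$ with
$$E\det W(\xi)=\prod_{r=0}^{p-1}(1-r/N)\ge(1-p/N)^p .$$
Carathéodory's theorem gives an optimal design on $O(v^{2t})$ pairs, and $\bar\xi$ itself has $O(v^{2S-t+1})$ pairs. This proves the last assertion.

For the lower bound, let $\xi$ be supported on at most $N$ pairs. If $\Delta\ge c_1v^t$ for a fixed $c_1>0$, then the loss is at least $c\ge cp/N$. We may therefore assume, by Lemma 2, that the pairs which are not regular have weight at most $1/4$.

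Choose a constant $\lambda$ for which the exceptional set of Lemma 3 has weight at most $1/4$. There are at most $2N$ ordered pairs in the support. Hence some regular, non-exceptional pair has weight at least $1/(4N)$. Let $D$ be the set of attributes in which it differs, so that $d=|D|\ge d^*$.

If $d\ge t$, take $A=B\subseteq D$ of size $t$. Otherwise, form $A$ and $B$ by adding to $D$ two subsets of $U$ of size $t-d$ that overlap as little as possible. In both cases the cell $(\mathbf i_A,\mathbf j_B)$ has a conflict, and its dimension is $\min(2t,S+d)\ge\gamma$. Lemma 3 gives
$$1/(4N)\le C\max(v^{-\gamma},\Delta v^{-2t}).$$
If $N\le cv^\gamma$ with $c$ small enough, this forces $\Delta\ge cv^{2t}/N$. Thus $1-e^{-\Delta/p}\ge cp/N$. ∎

### Proof of Theorem 2(a)

Write $\kappa=\kappa(\alpha)$. Call a cell *fine* if its dimension exceeds $\alpha$, and *coarse* otherwise. We first construct a small design that is nearly balanced on the coarse cells, and then combine randomly relabelled copies of it. Two published results are used.

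- *Beck and Fiala (1981).* Suppose that every element of a finite set lies in at most $r$ members of a family of subsets, and let $0\le\theta\le1$. Then some subset meets each member $\mathcal E$ in $\theta|\mathcal E|$ elements, up to an error of at most $r$.
- *Tropp (2012, Theorem 1.3).* Suppose that $X_1,\dots,X_r$ are independent, centred, symmetric $p\times p$ matrices of norm at most $C$. Then their average has norm at least $\epsilon$ with probability at most $2p\exp\{-r\epsilon^2/(8C^2)\}$.

The entries of $\mathbf g\mathbf g^\top$ are indexed by cells. Only $O(1)$ of them are nonzero, and these equal $\pm(\mu_{|A|}\mu_{|B|})^{-1/2}=O(v^{(|A|+|B|)/2})$. There are $O(v^s)$ cells of dimension $s$. Under $\bar\xi$, a given one has a nonzero entry with probability $O(v^{-s})$.

Consider a pair in the support of $\bar\xi$ and shown $t$-sets $A,B$. The block $(A,B)$ of $\mathbf g\mathbf g^\top$ has four nonzero entries $\pm\rho/2$. Two are at cells of dimension $|A\cup B|$, and two at cells of dimension $2t-|A\cap B\cap U|$. Hence the part of $\mathbf g\mathbf g^\top$ on fine cells has squared Frobenius norm
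$$2\kappa(\rho/2)^2+O(v^{2t-1}). \tag{4}$$

Put $N_1=N/\log^2v$, and let $\zeta$ consist of $N$ independent draws from $\bar\xi$. With probability tending to $1$, the following three statements hold.

1. $\|L(\zeta)-L(\bar\xi)\|_F^2=o(v^{2t}/N_1)$. Indeed, its expectation is $O(v^{2t}/N)$.
2. The diagonal of $L(\zeta)$ is bounded by $C$. This follows from Chernoff's inequality, since $\alpha>t$.
3. Only $o(N_1)$ couples of draws have nonzero entries at a common fine cell. Indeed, their expected number is $O(N^2v^{-\lceil\alpha\rceil})$.

Fix such a sample and apply the Beck–Fiala theorem with $\theta=N_1/N$. The family consists of the whole sample and, for each cell and each sign, the draws with an entry of that sign at that cell. We obtain an exact design $\zeta_1$ of size $N_1+O(1)$ such that every entry of $L(\zeta_1)-L(\zeta)$ is $O(v^t/N_1)$.

There are $O(v^{\lfloor\alpha\rfloor})=o(N_1)$ coarse cells. By statement 1, they contribute $o(v^{2t}/N_1)$ to $\|L(\zeta_1)-L(\bar\xi)\|_F^2$. On the fine cells, $L(\bar\xi)$ has squared norm $O(v^{2t-\lceil\alpha\rceil})=o(v^{2t}/N_1)$. There $L(\zeta_1)$ has squared norm $(\kappa/2+o(1))\rho^2/N_1$, by (4) and statement 3. Thus
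$$\|W(\zeta_1)-P\|_F^2\le(\kappa/2+o(1))\,\rho^2/N_1 .$$
The diagonal of $L(\zeta_1)$ is bounded and $\mathbf g$ has $O(1)$ nonzero entries. Hence $\|W(\zeta_1)\|\le C$ by the Cauchy–Schwarz inequality.

Let $\xi$ be the union of $r\sim\log^2v$ copies of $\zeta_1$, with $r$ as large as the size $N$ permits. Relabel each copy by independent, uniformly random permutations of the attributes and of their levels. Each copy has mean $\bar\xi$, so
$$E\|W(\xi)-P\|_F^2=r^{-1}\|W(\zeta_1)-P\|_F^2\le(\kappa/2+o(1))\,\rho^2/N .$$
By Tropp's inequality, $\|W(\xi)-P\|\le(\log v)^{-1/4}$ with probability tending to $1$. Some outcome therefore satisfies both bounds, with a different $o(1)$ term.

Since $\operatorname{tr}W(\xi)=p$, this outcome has
$$\Delta=\operatorname{tr}\psi(W(\xi)-P)\le(\kappa/4+o(1))\,\rho^2/N .$$
The claim follows from $1-\operatorname{eff}(\xi)\le\Delta/p$ and $\rho\sim p/\binom St$. ∎

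### Proof of Theorem 2(b)

Let $\xi$ attain $\operatorname{eff}_N$, so that $\Delta=O(v^{2t}/N)$ by part (a). Put $\delta=\rho/N$. It suffices to show that
$$\Delta\ge(\kappa/4-o(1))\,\rho\delta .$$
Only blocks with $|A|=|B|=t$ are used, and $L$ and $P$ now denote the restrictions to these blocks. The letter $\eta$ stands for a positive constant that depends on $\alpha$ and may change. A quantity is called *negligible* if it is $O(v^{-\eta}\rho\delta)$.

*Step 1: a nonnegative matrix.* Apply Lemma 3 with $\lambda=\log v$. Let $\mathcal G$ be the set of regular pairs that are non-exceptional in both orders and, if $S>t$, have depth $d^*$. For $S>t$, the pairs outside the support of $\bar\xi$ have weight $O(\Delta v^{1-t})=o(1)$, by Lemma 1, by (2) with $H=0$, and because $\alpha>t+1$. Together with Lemmas 2 and 3, this gives $\xi(\mathcal G)\to1$ in both cases.

Define
$$Z_{ab}=\rho\,\xi\{(\mathbf i,\mathbf j)\in\mathcal G:\mathbf i_A=a,\ \mathbf j_B=b\}$$
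on fine cells, and $Z_{ab}=0$ on coarse cells. The matrix $Z$ is symmetric and nonnegative. By Lemma 2 its row sums are at most a constant $C_0$.

Both hypotheses of (b) imply $\alpha>S$. A fine cell thus has a conflict or satisfies $|A\cup B|>S$. No admissible alternative has both $\mathbf i_A=a$ and $\mathbf i_B=b$ at such a cell, so
$$L_{ab}=-\rho\,\xi\{\mathbf i_A=a,\ \mathbf j_B=b\}\le-Z_{ab}\qquad\text{on fine cells}. \tag{5}$$

Each pair in $\mathcal G$ has exactly $\kappa$ fine cells $(\mathbf i_A,\mathbf j_B)$. If $S=t$, this holds with $\kappa=1$ at every positive depth. By the Cauchy–Schwarz inequality,
$$\|Z\|_F^2\ge\kappa\rho^2\sum_{\mathcal G}\xi(\mathbf i,\mathbf j)^2\ge(\kappa/2-o(1))\,\rho\delta . \tag{6}$$
Lemma 3 shows that every entry of $Z$ is at most $v^{o(1)}\delta$.

*Step 2: averages over one level are small.* We claim that, for $\ell\in B$, the average of $Z_{ab}$ over the level $b_\ell$ is $O(v^{-\eta}\delta)$. If $S=t$, this average is at most $C_0/v$, and the claim follows from $\alpha<t+1$.

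Now let $\alpha>S+1$. Fix $a$, the levels $b_{B-\ell}$ and an agreement set $U$. Consider the pairs in $\mathcal G$ with these data whose cell $(\mathbf i_A,\mathbf j_B)$ is fine. Its dimension $s=2t-|A\cap B\cap U|$ exceeds $S+1$, so it has at least two conflicts.

There is an attribute $k\in(A\cap U)\setminus B$, since otherwise
$$s=t+|A\setminus U|\le t+d^*=S+1 .$$
All the pairs under consideration have $j_k=a_k$. They therefore share one cell $(\mathbf i_A,\mathbf j_{B-\ell+k})$. This cell has a conflict, and its dimension is at least $s-1$. By Lemma 3 their total weight is at most $v^{o(1)}\max(v^{1-s},1/N)$. Multiplying by $\rho/v$ and summing over $U$ proves the claim, since $s\ge\lceil\alpha\rceil>\alpha$.

*Step 3: a scalar inequality.* Put $\pi(z)=z+z^2+\dots+z^{2r}$. Then $\pi\ge-1/2$ on the real line. We claim that, for a sufficiently large constant $r$,
$$\log(1+\pi(z))\ge z+z^2/2+z^3/3\qquad(|z|\le C_0). \tag{7}$$
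For $z<1$ the left side equals $-\log(1-z)+\log(1-z^{2r+1})$. There are three ranges.

- For $z\le0$, the second term is nonnegative, and the first is at least the cubic.
- For $0\le z\le1/2$, the left side exceeds the cubic by at least $z^4/4-2z^{2r+1}$, which is nonnegative when $r\ge3$.
- For $1/2\le z\le C_0$, the left side increases with $r$ to a limit, possibly infinite, that is strictly greater than the cubic. Compactness gives a common $r$.

*Step 4: the test matrix.* The matrix $\pi(Z)$ is symmetric and nonnegative, has bounded row sums, and has entries at most $v^{o(1)}\delta$. It also satisfies the bound of Step 2. The last two properties pass from $Z$ to its powers because the row sums of $Z$ are bounded.

Let $T$ be $\pi(Z)$ with its coarse entries replaced by zero, and put $H=PTP$. Each row contains $O(v^{\lfloor\alpha\rfloor-t})$ coarse cells. Hence $\pi(Z)-T$ has row sums $O(v^{-\eta})$. Its operator norm tends to zero, and its squared Frobenius norm is negligible. In particular, all eigenvalues of $H$ are at least $-2/3$ for large $v$.

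Since $0\le T\le\pi(Z)$ entrywise, the symmetric matrix $T$ also satisfies the bound of Step 2. Expanding $P_A=\prod_{k\in A}(I-J_k)$ shows that every entry of $H-T$ is $O(v^{-\eta}\delta)$, and that the absolute row sums of $H-T$ are bounded. This has three consequences.

First, the diagonal cells are coarse, so $\operatorname{tr}T=0$ and $\operatorname{tr}H$ is negligible.

Second, the absolute values of the entries of $L$ sum to $O(\rho)$. By (5), and up to negligible terms,
$$\operatorname{tr}(HW)=\operatorname{tr}(HL)=\operatorname{tr}(TL)\le-\operatorname{tr}(TZ)=-\operatorname{tr}(Z\pi(Z)).$$

Third, $\|H-\pi(Z)\|_F^2$ is negligible, while $\|H\|_F^2\le v^{o(1)}\rho\delta$. The function $\operatorname{tr}\psi$ is convex, and $|\psi'(z)|\le3|z|$ for $z\ge-2/3$. Therefore
$$\operatorname{tr}\psi(H)\le\operatorname{tr}\psi(\pi(Z))+3\|H\|_F\|H-\pi(Z)\|_F ,$$
and the last term is negligible.

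*Step 5: conclusion.* Insert these estimates into (2). Since
$$z\pi(z)-\psi(\pi(z))=z^{2r+1}-z+\log(1+\pi(z)),$$
inequality (7), applied to the eigenvalues of $Z$, gives
$$\Delta\ge\tfrac12\operatorname{tr}Z^2+\tfrac13\operatorname{tr}Z^3+\operatorname{tr}Z^{2r+1}-o(\rho\delta).$$
All powers of $Z$ have nonnegative trace, because $Z$ is entrywise nonnegative. By (6), $\Delta\ge(\kappa/4-o(1))\rho\delta$. Finally, $\Delta/p\to0$, so $1-\operatorname{eff}_N\sim\Delta/p$. Together with part (a), this completes the proof. ∎
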